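# Delay Closure in Probability for Every Analytic Observable of an Analytic Dissipative Parabolic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study delay closures for observables, such as point values, of parabolic equations with an analytic nonlinearity and a compact attractor. The two-dimensional Navier–Stokes equations are an example. No genericity is assumed of the equation, the sensor, or the sampling interval, and the observable need not determine the state. For every analytic observable and every ergodic invariant measure, we prove that $o(\log(1/\varepsilon))$ consecutive readings with errors at most $\varepsilon$ determine the next value to within $\varepsilon^{1-o(1)}$, with probability $1-o(1)$. We also prove that, for each tolerance, a single polynomial closure has small time-averaged one-step error along every solution after burn-in. The same closure serves all sufficiently accurate discretizations that stay near the attractor. Two examples, in the abstract setting of the theorems, show that analyticity cannot be weakened to smoothness and that no exact finite closure exists in general.

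## 1. Introduction

A delay closure predicts the next reading of a sensor from its most recent readings,
$$
y_{k+1}\approx F(y_k,\dots,y_{k-r+1}),
$$
without access to the underlying state. Flow map learning (FML) fits such models to data [3]. In practice a modest order $r$ suffices, even for nonlinear equations on fine meshes.

Han, Xiu, and Zikatanov [10] explain this for the linear heat equation. They show that parabolic smoothing makes the semigroup Krylov sequence of a point observable nearly linearly dependent. For nonlinear systems, Liu and Xiu [16] derive finite-memory models from a hypothesis called diminishing ambiguity. They ask for verifiable conditions in specific classes of systems.

The available nonlinear theory mostly rests on a generic choice. The embedding theorems of Takens [24] and Sauer, Yorke, and Casdagli [22] concern a generic or prevalent observable. So do their infinite-dimensional versions [12, 20] and the almost sure prediction theorems of Barański, Gutman, and Śpiewak [1]. None of these applies to a prescribed sensor. Results on point values use sufficiently many nodes [6] or suitably chosen sampling points in space and time [13]. Moreover, a prescribed sensor may be unable to determine the state. If a scalar equation is invariant under a reflection that fixes the sensor, then a solution and its mirror image produce the same signal.

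For analytic systems in finite dimensions, Noetherianity gives an exact closure without genericity [7, 23]. This argument gives no bound on $r$ under mesh refinement, and we show that its conclusion is false in infinite dimensions.

In this paper, we prove that analyticity and parabolic smoothing suffice for an accurate closure in the long-time regime. Fix the equation, the observable, the sampling interval, and an ergodic invariant measure. For every $\delta\in(0,1)$ and all small $\varepsilon$, Theorem 4.6 provides a closure with
$$
r\le\delta\log(1/\varepsilon),\qquad |y_{k+1}-F(\widetilde y_k,\dots,\widetilde y_{k-r+1})|\le\varepsilon^{1-\delta}.
$$
The bound holds on a set of orbits of probability at least $1-\delta$, for all readings $\widetilde y_j$ within $\varepsilon$ of $y_j$. Thus the error decays in probability faster than any exponential in $r$, and noise is amplified by less than any power. The dynamics may be chaotic, and no hyperbolicity is required.

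Theorem 5.2 removes the reference to a measure, at the price of the rate. It gives one polynomial closure with small time-averaged error for all orbits near the attractor and all sufficiently accurate approximations of them. Both results are existence statements, and their thresholds are not effective.

The proof first gives the predictor a code that locates the hidden state with exponential accuracy. A nonlinear version of the Krylov argument shows that this assisted predictor rarely fails. We then show that the code carries almost no information about the next reading, so it can be withdrawn. The code comes from a partition of Mañé [17], as used by Ledrappier and Young [14]. The count of failures uses the Koopman linearization and is similar in spirit to eluder dimension bounds [21].

Section 2 states the assumptions. Section 3 treats exact closure, and Section 4 proves the main theorem. Section 5 deals with discretization, and Section 6 contains the two examples.

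## 2. Problem Setup

Let $X$ be a separable real Banach space with norm $|\cdot|$. We consider
$$
u_{k+1}=\Phi(u_k),\qquad y_k=g(u_k)\in\mathbb R^q .
$$
The space $\mathbb R^q$ carries the maximum norm, and $\log$ denotes the logarithm to base 2.

**Assumption 1.** The set $\mathcal U\subset X$ is open, and $\Phi:\mathcal U\to\mathcal U$ and $g:\mathcal U\to\mathbb R^q$ are real analytic. The set $\mathcal A\subset\mathcal U$ is compact and nonempty, $\Phi(\mathcal A)=\mathcal A$, and $D\Phi(u)$ is a compact operator for every $u\in\mathcal A$.

The main case is the time-$\tau$ map, for any $\tau>0$, of
$$
\dot u+Au=f(u). \tag{2.1}
$$
Here $A$ is sectorial with compact resolvent on a separable space $X_0$, the space $X=X_0^\alpha$ is a fractional power space with $0\le\alpha<1$, and $f:X\to X_0$ is analytic. Suppose that solutions exist for all positive times and that there is a compact global attractor $\mathcal A$. Then $\Phi$ is analytic [11, Section 3.4]. Its derivative maps $X$ boundedly into $X_0^\beta$ for $\alpha<\beta<1$, so it is compact.

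This class contains the dissipative nonlinear heat equations and systems
$$
u_t=\nabla\cdot(a(x)\nabla u)+f(x,u,\nabla u)
$$
on smooth bounded domains in any dimension, with $a$ smooth and positive and $f$ polynomial in $(u,\nabla u)$ with bounded coefficients. It also contains the Kuramoto–Sivashinsky equation and the two-dimensional Navier–Stokes equations with any steady $L^2$ force, in their usual settings [11, 25]. In these cases $X$ can be chosen to consist of continuous functions. Every point value $g(u)=u(x^*)$ is then admissible.

We record two consequences of Assumption 1. First, by compactness there are $\rho>0$, $G\ge1$, and an integer $L\ge1$ with the following property. On the complex ball of radius $\rho$ about any point of $\mathcal A$, the maps $\Phi$ and $g$ extend holomorphically, with $\|D\Phi\|\le2^L$ and $\|D^2\Phi\|,|g|,\|Dg\|\le G$. In particular, for $u\in\mathcal A$,
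$$
|\Phi^kv-\Phi^ku|\le2^{Lk}|v-u|\quad\text{whenever the right side is less than }\rho. \tag{2.2}
$$
Second, $\mathcal A$ has finite upper box dimension [18]. Hence there is $D\ge1$ such that, for every integer $m\ge1$, the set $\mathcal A$ has a Borel partition $\mathcal P_m$ into at most $2^{Dm}$ cells of diameter at most $2^{-m}$.

Let $\Sigma$ be the compact space of complete orbits $z=(z_k)_{k\in\mathbb Z}$ in $\mathcal A$, and let $\sigma$ be the shift. We write $y_k=g(z_k)$, and $y_k'=g(z_k')$ for a second orbit $z'$. Invariant probability measures of $\Phi$ on $\mathcal A$ correspond bijectively to those of $\sigma$ on $\Sigma$.

In Sections 3.2 and 4, $\mu$ is a fixed ergodic measure on $\Sigma$. Entropy $H$ and mutual information $I$ refer to $\mu$.

## 3. Exact Delay Closure for Analytic Systems

### 3.1. Closure in Finite Dimensions

We use two classical facts. Let $Q\subset\mathbb R^N$ be a closed cube.

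**(N)** If $\varphi_1,\varphi_2,\dots$ are real analytic near $Q$, there is $r$ such that every common zero of $\varphi_1,\dots,\varphi_r$ in $Q$ is a zero of all the $\varphi_k$. Indeed, the ring of functions analytic near $Q$ is Noetherian [7].

**(Ł)** Let $\varphi$ be real analytic on the interior of $Q$, with zero set $Z\neq\emptyset$. On each compact subset of the interior, $\operatorname{dist}(x,Z)\le c|\varphi(x)|^\beta$ for some $c,\beta>0$. This is the Łojasiewicz inequality [2].

If $\dim X<\infty$, cover $\mathcal A\times\mathcal A$ by finitely many cubes and apply (N) to $g(\Phi^ku)-g(\Phi^kv)$. It follows that finitely many consecutive readings determine all later ones. This known argument (compare [23]) is the nonlinear counterpart of the exact Krylov closures in [10, 16].

Section 6.2 shows that the conclusion can fail when $\dim X=\infty$, although $\mathcal A$ has finite dimension. The argument does survive on unstable manifolds.

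### 3.2. Closure along Unstable Manifolds

For $j\le k$, put $A_{k,j}=D\Phi^{k-j}(z_j)$. We use the multiplicative ergodic theorem for compact operators in the following form. The splitting and the temperedness of its projections are proved in [9] without injectivity. The functions $K_\eta$ come from the usual tempering construction; see [15].

**Theorem 3.1 (Tempered splitting).** *There are $\chi\in(0,1]$ and, on an invariant set of full measure, a measurable splitting $X=E^+(z)\oplus E^-(z)$ with $\dim E^+<\infty$. The operator $D\Phi(z_0)$ maps $E^+(z)$ isomorphically onto $E^+(\sigma z)$ and maps $E^-(z)$ into $E^-(\sigma z)$.*

*Let $\Pi_k^\pm$ be the projections at $\sigma^kz$. For $j\le k$, let $A_{j,k}$ be the inverse of $A_{k,j}$ on $E^+$. For every $\eta>0$ there is a measurable function $K_\eta\ge1$ such that $K_\eta(\sigma^{\pm1}z)\le2^\eta K_\eta(z)$ and, for $j\le k$,*
$$
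\|A_{k,j}\Pi_j^-\|\le K_\eta(\sigma^jz)\,2^{\eta(k-j)},\qquad
\|A_{j,k}\Pi_k^+\|\le K_\eta(\sigma^kz)\,2^{-\chi(k-j)}. \tag{3.1}
$$

The space $E^+$ belongs to the positive Lyapunov exponents and may be trivial. Zero exponents are included in $E^-$.

**Lemma 3.2 (Finite determination on unstable manifolds).** *For almost every $z$, the following holds for all sufficiently large integers $p$. For each $e\in E^+(z)$ with $|e|\le1/p$, there is a backward orbit $(\gamma_k(e))_{k\le0}$ of $\Phi$ with*
$$
\Pi_0^+(\gamma_0(e)-z_0)=e,\qquad |\gamma_k(e)-z_k|\le p|e|\,2^{-\chi|k|/2}. \tag{3.2}
$$
*There is also a point $w\in\mathcal U$ such that $g(\Phi^kw)=y_k$ for all $k\ge1$ and*
$$
|\gamma_0(e)-w|\le p\max_{1\le k\le p}|g(\Phi^k\gamma_0(e))-y_k|^{1/p}. \tag{3.3}
$$

*Proof.* If $E^+$ is trivial, take $\gamma_k=z_k$ and $w=z_0$. Otherwise we use the Lyapunov–Perron method. Put
$$
R_j(\xi)=\Phi(z_j+\xi)-z_{j+1}-D\Phi(z_j)\xi .
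$$
On complex sequences with norm $\|\xi\|=\sup_{k\le0}2^{\chi|k|/2}|\xi_k|$, consider the equation
$$
\xi_k=A_{k,0}e+\sum_{j<k}A_{k,j+1}\Pi^-_{j+1}R_j(\xi_j)-\sum_{k\le j<0}A_{k,j+1}\Pi^+_{j+1}R_j(\xi_j).
$$
For $\|\xi\|<\rho$ we have $|R_j(\xi_j)|\le G\|\xi\|^22^{-\chi|j|}$. Apply (3.1) with $\eta=\chi/4$. Up to the factor $GK_\eta(z)\|\xi\|^2$, the terms of the two sums are bounded by $2^{-\chi|j|/2}$ and $2^{\chi|j|/4-\chi|k|}$, respectively. Hence both sums have norm $O(\|\xi\|^2)$.

The right side is locally bounded and holomorphic in each coordinate, so it is holomorphic. Its derivative in $\xi$ vanishes at the origin. The implicit function theorem gives an analytic solution $\xi(e)=O(|e|)$, which is real for real $e$. The equation implies
$$
\xi_{k+1}=D\Phi(z_k)\xi_k+R_k(\xi_k),\qquad \Pi_0^+\xi_0=e.
$$
Thus $\gamma_k=z_k+\xi_k$ is a backward orbit satisfying (3.2).

Since $\Phi$ maps $\mathcal U$ into itself, the functions
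$$
\varphi_k(e)=g(\Phi^k\gamma_0(e))-y_k,\qquad k\ge1,
$$
are all analytic near one closed cube $Q$ centered at $0\in E^+(z)$. They vanish at $0$. Choose $r$ by (N), and apply (Ł) to the sum of the squares of the components of $\varphi_1,\dots,\varphi_r$. For small $e$ we obtain a common zero $e^*$ of all the $\varphi_k$ with
$$
|e-e^*|\le c\max_{k\le r}|\varphi_k(e)|^{\beta},
$$
where $c,\beta>0$ do not depend on $e$. As $\gamma_0$ is Lipschitz on $Q$, the point $w=\gamma_0(e^*)$ satisfies (3.3) for all large $p$. ∎

## 4. Approximate Closure with Few Delays

Let $[y]_m$ be the vector obtained by rounding each component of $y$ down to $2^{-m}\mathbb Z$. Call $y$ *$m$-safe* if each component is more than $m^{-4}2^{-m}$ away from this grid. After adding a constant to $g$, we may assume that
$$
\mu(y_0\text{ is not }m\text{-safe})=o(m^{-2}). \tag{4.1}
$$
Indeed, add a uniformly distributed number in $[0,1]$ to every component. The expectation of the left side is then at most $2qm^{-4}$. Hence $\sum_m m^2\mu(y_0\text{ is not }m\text{-safe})$ is finite for almost every choice.

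### 4.1. A Finite-Entropy Code for the State

Let $0<\eta\le\chi/4$. We say that an orbit segment $(v_k)$ *follows $z$ on $[0,T]$* if
$$
|v_k-z_k|\le\rho_\eta/K_\eta(\sigma^kz),\qquad0\le k\le T.
$$
The constant $\rho_\eta\le\min(\rho/2,1/4)$ is fixed by the next lemma.

**Lemma 4.1 (Comparison of orbits).** *If $\rho_\eta$ is small enough, any two orbit segments $v,v'$ that follow $z$ on $[0,T]$ satisfy*
$$
|v_k-v'_k|\le2K_\eta(z)\,2^{2\eta k}|v_0-v_0'|+2^{-\chi(T-k)/2},\qquad0\le k\le T.
$$
*The last term can be omitted if $\Pi_T^+(v_T-v_T')=0$.*

*Proof.* The difference $d_k=v_k-v_k'$ satisfies $d_{k+1}=D\Phi(z_k)d_k+f_k$, where
$$
K_\eta(\sigma^{k+1}z)|f_k|\le2G\rho_\eta|d_k|.
$$
Variation of constants gives
$$
d_k=A_{k,0}\Pi_0^-d_0+A_{k,T}\Pi_T^+d_T+\sum_{0\le j<k}A_{k,j+1}\Pi^-_{j+1}f_j-\sum_{k\le j<T}A_{k,j+1}\Pi^+_{j+1}f_j.
$$
We may assume $d_0\ne0$. Set
$$
\omega_k=K_\eta(z)|d_0|2^{2\eta k}+b\,2^{-\chi(T-k)/2},
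$$
with $b=0$ if $\Pi_T^+d_T=0$ and $b=1/2$ otherwise. By (3.1), the first two terms in the formula for $d_k$ are together at most $\omega_k$. Also $2^{2\eta}\le\omega_{k+1}/\omega_k\le2^{\chi/2}$. Therefore $\lambda=\max_k|d_k|/\omega_k$ satisfies
$$
\lambda\le1+2G\rho_\eta\lambda\sum_{l\ge0}\big(2^{-\eta l}+2^{-\chi l/2}\big).
$$
For small $\rho_\eta$ this gives $\lambda\le2$. ∎

The next construction is due to Mañé [17]; see also [14].

**Lemma 4.2 (Coding).** *There are a countably valued Borel function $P$ on $\Sigma$ with $H(P)<\infty$, and sets $\Sigma_n\subset\{K_\eta\le n\}$ with $\mu(\Sigma_n)\to1$, that have the following property. Write $P_k=P\circ\sigma^k$. If $z\in\Sigma_n$, $z'\in\Sigma$, $|z_0'-z_0|\le2^{-n}$, and $P_k(z')=P_k(z)$ for $1\le k\le T$, then $z'$ follows $z$ on $[0,T]$.*

*Proof.* Choose $K_0$ so that $\Gamma=\{K_\eta\le K_0\}$ has positive measure. After removing a null set, every point of $\Gamma$ returns to $\Gamma$ infinitely often. Let $\ell$ be the first return time on $\Gamma$, and put $\ell=0$ elsewhere. By Kac's lemma, $\int\ell\,d\mu=1$.

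Choose $m_0$ with $2^{-m_0}\le\rho_\eta/K_0$. Let $P(z)$ record $\ell(z)$ and the cell of $\mathcal P_{m_0+(L+1)\ell(z)}$ containing $z_0$. A nonnegative integer variable with finite mean has finite entropy, so
$$
H(P)\le H(\ell)+D(m_0+L+1)<\infty.
$$

Suppose $\sigma^iz\in\Gamma$ and $P_i(z')=P_i(z)$, and write $\ell=\ell(\sigma^iz)$. For $i\le k<i+\ell$, (2.2) gives
$$
|z_k'-z_k|\le2^{-m_0-\ell}\le\rho_\eta/K_\eta(\sigma^kz).
$$
This covers all times up to $T$ from the first visit $t(z)\ge1$ to $\Gamma$. The earlier times are covered by (2.2) if we put
$$
\Sigma_n=\big\{z:\ K_\eta(z)\le n,\ \ 2^{-n+(L+1)t(z)}\le\rho_\eta/n\big\}.
$$
By ergodicity $t(z)$ is finite almost surely, so $\mu(\Sigma_n)\to1$. ∎

From now on, let
$$
c_0=2L+3,\qquad s=\lceil2(c_0+1)/\chi\rceil\ge2.
$$
We divide time into blocks of length $n$. Given an integer $C$, the *code* of the first $j$ blocks is
$$
S_j=\big(\text{the cell of }\mathcal P_{Cn}\text{ containing }z_0,\ P_1,\dots,P_{jn}\big).
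$$
A code extending $s$ blocks into the future locates the present state. The next proposition also shows that the code up to the present, together with past readings, predicts $s$ blocks of coarse readings.

**Proposition 4.3 (Prediction from the code).** *For every $\delta>0$ there is an integer $C$ with the following property. Let $M\ge1+2C/\chi$ be an integer, and let*
$$
0<\eta\le\min\{\chi/4,\ 1/(4M+4s)\}.
$$
*For all large $n$, there is a set of $z$ of measure at least $1-\delta$ such that, for every $z'\in\Sigma$:*

*(a) If $S_{M+s}(z')=S_{M+s}(z)$, then $|z'_{Mn}-z_{Mn}|\le2^{-c_0n}$.*

*(b) If $S_M(z')=S_M(z)$ and $|y_k'-y_k|\le2^{-Cn}$ for $1\le k\le Mn$, then $[y_k']_n=[y_k]_n$ for $Mn<k\le(M+s)n$.*

*Proof.* Let $\Lambda_p$ be the set of $z$ for which Lemma 3.2 holds for all integers from $p$ onward. These sets increase to a set of full measure. Choose $p$ so that $\Lambda_p$ has outer measure greater than $1-\delta/2$, and put
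$$
C=p\big(L(s+1)+3\big)+2\ \ge\ c_0+2.
$$

Let $t=(M-1)n$. Consider the $z\in\Sigma_n$ such that $\sigma^tz\in\Lambda_p\cap\Sigma_n$ and $y_k$ is $n$-safe for $Mn<k\le(M+s)n$. By (4.1), they form a set of outer measure greater than $1-\delta$ for large $n$. We prove (a) and (b) for such $z$. This suffices, because the set where (a) and (b) hold is the complement of a projection of a Borel set, and is therefore measurable.

Suppose $S_j(z')=S_j(z)$ with $j\le M+s$. By Lemma 4.2, $z'$ follows $z$ on $[0,jn]$. Since $2\eta jn\le n/2$, Lemma 4.1 gives, for large $n$,
$$
|z_k'-z_k|\le2^{-(C-1)n}+2^{-\chi(jn-k)/2},\qquad0\le k\le jn. \tag{4.2}
$$
Taking $j=M+s$ and $k=Mn$ proves (a).

For (b), put $e=\Pi_t^+(z_t'-z_t)$. By (4.2) with $j=M$, we have $|e|\le2n2^{-\chi n/2}$. Apply Lemma 3.2 at $\sigma^tz$, and set $v_k=\gamma_{k-t}(e)$ for $0\le k\le t$. Since $K_\eta(\sigma^kz)\le n2^{\eta(t-k)}$, (3.2) shows that $v$ follows $z$ on $[0,t]$ for large $n$. Moreover, $\Pi_t^+(z_t'-v_t)=0$. Lemma 4.1 therefore yields
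$$
|z_t'-v_t|\le2n2^{n/2}\big(2^{-Cn}+2^{-\chi t/2}\big)\le2^{-(C-1)n}.
$$

For $1\le k\le p$, this bound, (2.2), and the hypothesis on the readings give
$$
|g(\Phi^kv_t)-y_{t+k}|\le2^{-(C-2)n}.
$$
By (3.3), there is a point $w$ with $g(\Phi^kw)=y_{t+k}$ for all $k\ge1$ and
$$
|z_t'-w|\le(p+1)2^{-(C-2)n/p}=(p+1)2^{-L(s+1)n-3n}.
$$
Now apply (2.2) for $(s+1)n$ steps. For $t<k\le(M+s)n$ we obtain
$$
|y_k'-y_k|\le G(p+1)2^{-3n}\le n^{-4}2^{-n}.
$$
For $k>Mn$ the values $y_k$ are $n$-safe, so (b) follows. ∎

### 4.2. Information Carried by the Code

We now pass from coarse readings to readings of arbitrary precision $m$. Put
$$
V_j=([y_1]_m,\dots,[y_{jn}]_m).
$$

**Proposition 4.4 (The code is nearly uninformative).** *For every $\delta>0$ there are $C$, $\eta$, and $M_1$ with the following property. For all large $n$ and every $m\ge Cn$, there is $M\le M_1$ such that*
$$
I(S_{M+s};V_{M+s}\mid V_M)\le\delta n,
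$$
*and Proposition 4.3(a) holds on a set of measure at least $1-\delta$.*

*Proof.* Let $W_M=([y_k]_n)_{Mn<k\le(M+s)n}$. Suppose the cell of $\mathcal P_{(Ls+2)n}$ containing $z_{Mn}$ is known. Then each of these $y_k$ varies by at most $G2^{-2n}$, and so has at most $2^q$ possible roundings for large $n$. Hence $W_M$ takes at most $2^{D_1n}$ values, where
$$
D_1=D(Ls+2)+qs.
$$

Take $C$ from Proposition 4.3, with $\delta/(3D_1)$ in place of $\delta$. Set
$$
M_0=\lceil1+2C/\chi\rceil,\qquad J=\lceil3DC/\delta\rceil,\qquad M_1=M_0+Js,
$$
and $\eta=\min\{\chi/4,1/(4M_1+4s)\}$. This fixes $P$.

For $M_0\le M\le M_1$, part (b) shows that $W_M$ is a function of $(S_M,V_M)$ outside a set of measure at most $\delta/(3D_1)$. Fano's inequality gives
$$
H(W_M\mid S_M,V_M)\le1+\delta n/3. \tag{4.3}
$$

Let $h=H\big(P_0\mid(P_k)_{k<0},(y_k)_{k\in\mathbb Z}\big)$ be the entropy rate of the code given the entire signal. We claim that
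$$
Th\le H\big(P_1,\dots,P_T\mid[y_1]_l,\dots,[y_T]_l\big)\le Th+o(T)\quad\text{as }\min(T,l)\to\infty. \tag{4.4}
$$
To see this, expand the middle expression by the chain rule. Each of the $T$ terms lies between $h$ and $H(P)$. If $l\ge i$, all but $2i$ of them are at most
$$
H\big(P_0\mid P_{-i},\dots,P_{-1},\ [y_{-i}]_i,\dots,[y_i]_i\big).
$$
This quantity decreases to $h$ as $i\to\infty$, by martingale convergence. The claim follows.

Define $E_j=H(S_j\mid V_j)-jnh$. For $1\le j\le M_1$, (4.4) gives
$$
0\le E_j\le DCn+o(n), \tag{4.5}
$$
uniformly in $m$. Next,
$$
H(S_{M+s}\mid V_M)\le H(S_M\mid V_M)+H(W_M\mid S_M,V_M)+H(P_{Mn+1},\dots,P_{(M+s)n}\mid W_M).
$$
By (4.4) and stationarity, the last term is at most $snh+o(n)$. Subtract $H(S_{M+s}\mid V_{M+s})$ and use (4.3) to obtain
$$
I(S_{M+s};V_{M+s}\mid V_M)\le E_M-E_{M+s}+\delta n/3+o(n).
$$
Average this inequality over $M=M_0,M_0+s,\dots,M_1-s$. The differences telescope. By (4.5), the average is at most $DCn/J+\delta n/3+o(n)$, which is less than $\delta n$ for large $n$. ∎

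### 4.3. A Nonlinear Krylov Estimate

In the linear theory, smoothing makes the vectors $\Phi^kb$ nearly dependent [10]. We prove a corresponding statement for the functions $g\circ\Phi^k$ on an exponentially small ball.

Fix $u\in\mathcal A$ and integers $m,n\geq1$. Call $k\in(n,2n]$ an *innovation time* for $u$ if there are $v,v'\in X$ within $2^{-c_0n}$ of $u$ such that
$$
|g(\Phi^jv)-g(\Phi^jv')|\le2^{-m}\quad(n<j<k),\qquad|g(\Phi^kv)-g(\Phi^kv')|>2^{n-m}.
$$

**Lemma 4.5 (Few innovation times).** *For every $a>0$ there is $J_a$ with the following property. For all large $n$ and all $m\le an$, every $u\in\mathcal A$ has at most $J_a$ innovation times.*

*Proof.* We first bound the number of distinguishable averages of signals. We then show that each innovation time produces many of them.

Let $B$ be the open unit ball of the complexification of $X$. Put $u_j=\Phi^ju$ and $\rho_j=2^{1-c_0n+(L+1)j}$, so that $\rho_j\le2^{1-n}$ for $j\le2n$. The rescaled maps
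$$
\Psi_j(\zeta)=\big(\Phi(u_j+\rho_j\zeta)-u_{j+1}\big)/\rho_{j+1}
$$
are holomorphic from $B$ into $\frac12B$. Their images lie within $G2^{-n}$ of
$$
\mathcal K=\text{closure of }\{2^{-L-1}D\Phi(x)\zeta:\ x\in\mathcal A,\ \zeta\in B\}\subset\tfrac12\overline B.
$$
The set $\mathcal K$ is compact, since $D\Phi(\mathcal A)$ is a norm-compact family of compact operators.

Let $\mathcal H$ be the set of holomorphic functions on $B$ bounded by $1$. By Cauchy's estimate they are $2$-Lipschitz on $\frac12\overline B$. Put $\theta=2^{-a-2}$. By the Arzelà–Ascoli theorem, there are $f_1,\dots,f_N\in\mathcal H$ such that every $f\in\mathcal H$ is within $\theta/2$ of some $f_i$ on $\mathcal K$. For large $n$, the same $i$ satisfies $(f-f_i)\circ\Psi_j\in\theta\mathcal H$.

For finitely supported probability measures on $B$, define
$$
d(\nu,\nu')=\sup_{f\in\mathcal H}\Big|\int f\,d(\nu-\nu')\Big|\le2.
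$$
Pushing forward by $\Psi_j$ does not increase $d$. It also satisfies
$$
d(\Psi_{j*}\nu,\Psi_{j*}\nu')\le\max_i\Big|\int f_i\circ\Psi_j\,d(\nu-\nu')\Big|+\theta\,d(\nu,\nu').
$$
On a family of measures of diameter at most $\Delta$, each integral $\int f_i\circ\Psi_j\,d\nu$ varies by at most $\Delta$. The family therefore splits into at most $N_1=\lceil2/\theta\rceil^{2N}$ parts whose images have diameter at most $2\theta\Delta$.

Repeat this splitting for $j=0,\dots,n-1$. The measures fall into at most $N_1^n$ classes whose images have diameter at most $2(2\theta)^n$. Each component of $g(u_k+\rho_k\,\cdot)$ belongs to $G\mathcal H$. Undoing the scaling, we find that two measures in the same class satisfy
$$
\Big|\int g\circ\Phi^k\,d(\nu-\nu')\Big|\le2G\,2^{-(a+1)n}<2^{-m},\qquad n<k\le2n. \tag{4.6}
$$

Now let $k_1<\dots<k_J$ be innovation times, with corresponding pairs $v_i,v_i'$. Put
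$$
\Delta_i=|g(\Phi^{k_i}v_i)-g(\Phi^{k_i}v_i')|>2^{n-m}.
$$
Consider the measures
$$
\nu_t=\frac1J\sum_{i=1}^J\big(t_i\delta_{v_i}+(1-t_i)\delta_{v_i'}\big),
$$
where $t_i\in[0,1]$ is an integer multiple of $2J2^{-m}/\Delta_i$. Since $J\le n$, each $t_i$ has at least $2^n/(2n)\ge2^{n/2}$ possible values.

Suppose $t$ and $t'$ first differ at index $i$, and consider $\int g\circ\Phi^{k_i}\,d(\nu_t-\nu_{t'})$. The $i$th term has norm at least $2\cdot2^{-m}$. The earlier terms vanish, and each later term has norm at most $2^{-m}/J$. By (4.6), $\nu_t$ and $\nu_{t'}$ belong to different classes. Hence $2^{Jn/2}\le N_1^n$, that is, $J\le2\log N_1$. ∎

### 4.4. Closure Error

**Theorem 4.6 (Closure with few delays).** *Let Assumption 1 hold, let $\mu$ be an ergodic invariant measure, and let $0<\delta<1$. For every sufficiently small $\varepsilon>0$, put $r=\lfloor\delta\log(1/\varepsilon)\rfloor$. There are a Borel map $F:(\mathbb R^q)^r\to\mathbb R^q$ and a set of orbits of measure at least $1-\delta$ on which*
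$$
|y_1-F(\widetilde y_0,\dots,\widetilde y_{1-r})|\le\varepsilon^{1-\delta}
$$
*whenever $|\widetilde y_j-y_j|\le\varepsilon$ for $1-r\le j\le0$.*

*Proof.* Apply Proposition 4.4 with $\delta_1=\delta^2/25$. Fix $0<\kappa\le\min\{1/C,\ \delta/4,\ \delta/(M_1+2)\}$, and set
$$
m=\lfloor(1-\delta/2)\log(1/\varepsilon)\rfloor,\qquad n=\lfloor\kappa m\rfloor.
$$
With $a=2/\kappa$, all small $\varepsilon$ satisfy
$$
Cn\le m\le an,\qquad(M_1+2)n\le r,\qquad2^{n+2-m}\le\varepsilon^{1-\delta},\qquad\varepsilon\le m^{-4}2^{-m}. \tag{4.7}
$$
Take $M$ from Proposition 4.4, and write $S=S_{M+s}$.

*Prediction with the code.* Call a value $x$ of $S$ *good* if there is $u(x)\in\mathcal A$ such that $|z_{Mn}-u(x)|\le2^{-c_0n}$ for every orbit with $S=x$. By Proposition 4.3(a), $S$ is good with probability at least $1-\delta_1$.

For $(M+1)n<k\le(M+2)n$, put
$$
I_k=I\big(S;[y_k]_m\mid[y_1]_m,\dots,[y_{k-1}]_m\big).
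$$
Let $\pi_k$ be the probability that $S$ is good and $k-Mn$ is an innovation time for $u(S)$. The chain rule gives $\sum I_k\le\delta_1n$, and Lemma 4.5 gives $\sum\pi_k\le J_a$. For large $n$ we can therefore fix $k$ with $I_k+\pi_k\le2\delta_1$.

Write $V=([y_1]_m,\dots,[y_{k-1}]_m)$ and $Y=[y_k]_m$. Let $f(v,x)$ be the value of $y_k$ on some orbit with $V=v$ and $S=x$, or zero if there is no such orbit. If $S$ is good and $k-Mn$ is not an innovation time, then $|y_k-f(V,S)|\le2^{n-m}$. Thus the event
$$
|Y-f(V,S)|\le2^{n+1-m} \tag{4.8}
$$
has probability at least $1-3\delta_1$.

*Removal of the code.* Consider the law with the same marginals for $(V,S)$ and $(V,Y)$, under which $S$ and $Y$ are independent given $V$. The relative entropy of the true law with respect to it is $I_k$. By Pinsker's inequality, the two laws differ in total variation by at most $\sqrt{\delta_1}$. Hence (4.8) has probability at least $1-3\delta_1-\sqrt{\delta_1}$ under the new law.

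For each $v$, choose $x(v)$ for which the conditional probability of $|Y-f(v,x)|\le2^{n+1-m}$, given $V=v$, is at least its average over $x$. The average is taken with respect to the law of $S$ given $V=v$. Then, under $\mu$,
$$
|y_k-f(V,x(V))|\le2^{n+2-m}
$$
with probability at least $1-3\delta_1-\sqrt{\delta_1}\ge1-\delta/2$.

*Noise.* By (4.1) and $k=O(m)$, the values $y_1,\dots,y_{k-1}$ are all $m$-safe with probability $1-o(1)$. In that case, by (4.7), errors of size $\varepsilon$ do not change $V$.

Let $F$ round its $k-1$ most recent arguments to obtain $v$ and return $f(v,x(v))$. If $v$ has probability zero, let it return zero. Stationarity and (4.7) complete the proof. ∎

**Remark 4.7.** Taking $\varepsilon=2^{-r/\delta}$ gives the error $2^{-(1/\delta-1)r}$ with $r$ delays. Letting $\delta$ tend to zero slowly with $\varepsilon$ gives the formulation in the abstract.

A predicted value can also be treated as a noisy reading. For a fixed horizon $T$, apply the theorem successively at the levels $\varepsilon,\varepsilon^{1-\delta},\dots$. This predicts $T$ steps to within $\varepsilon^{(1-\delta)^T}$, with probability at least $1-T\delta$.

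## 5. Closure under Discretization

The closure in Theorem 4.6 is built for the continuous equation and tolerates errors in its inputs. It therefore applies to any trajectory, exact or computed, that reproduces the statistics of $\mu$ closely enough.

**Corollary 5.1.** *Take $r$ and $F$ from Theorem 4.6, and let $\nu$ be the law of $(y_1,\dots,y_{1-r})$ under $\mu$. If probability measures $\nu_i$ converge weakly to $\nu$, then*
$$
\liminf_{i\to\infty}\ \nu_i\big\{|y_1-F(y_0,\dots,y_{1-r})|\le2\varepsilon^{1-\delta}\big\}\ge1-\delta.
$$

*Proof.* The set in braces contains the open $\varepsilon$-neighborhood of the vectors $(y_1,\dots,y_{1-r})$ of the orbits in Theorem 4.6. Apply the portmanteau theorem. ∎

The next result needs no knowledge of the statistics. We regard numerical states as elements of $X$.

**Theorem 5.2 (One closure for all orbits and fine meshes).** *Let Assumption 1 hold. For every $\delta>0$ there are integers $r,T\geq1$, a number $\kappa>0$, and a polynomial map $F$ with the following property. Suppose that $U_0,\dots,U_{r+T-1}\in\mathcal U$ and the readings $\widetilde y_k$ satisfy*
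$$
\operatorname{dist}(U_0,\mathcal A)\le\kappa,\qquad|U_{k+1}-\Phi(U_k)|\le\kappa,\qquad|\widetilde y_k-g(U_k)|\le\kappa.
$$
*Then*
$$
\frac1T\sum_{k=r}^{r+T-1}|\widetilde y_k-F(\widetilde y_{k-1},\dots,\widetilde y_{k-r})|^2\le\delta.
$$

*Proof.* We first show that, for every invariant measure $\mu$, the value $y_1$ is almost surely a function of the past $(y_k)_{k\le0}$. For ergodic $\mu$, Theorem 4.6 exhibits $y_1$ as a limit in probability of such functions.

In general, the ergodic decomposition of $\mu$ writes the law $\nu$ of the signal as a mixture of ergodic laws $\nu_\omega$. By the ergodic theorem for backward averages, there is a measurable function $\Theta$ of the past that equals $\nu_\omega$ almost surely under $\nu_\omega$. Put $\widehat y=\mathbb E_\nu[y_1\mid(y_k)_{k\le0}]$. For every monomial $\varphi$ in past values,
$$
\mathbb E_\nu[(y_1-\widehat y)\varphi\mid\Theta]=0.
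$$
Thus $\int(y_1-\widehat y)\varphi\,d\nu_\omega=0$ for almost every $\omega$, simultaneously for the countably many monomials. The signal is bounded, so polynomials are dense among the square-integrable functions of the past. Hence $\widehat y$ is also the conditional expectation of $y_1$ under almost every $\nu_\omega$. The ergodic case now gives $\widehat y=y_1$ almost surely.

Let $F$ range over polynomial maps of finitely many past values, and put
$$
\mathcal E(\mu,F)=\int|y_1-F(y_0,y_{-1},\dots)|^2\,d\mu.
$$
By the previous step and the density of polynomials, $\inf_F\mathcal E(\mu,F)=0$ for every invariant $\mu$. The invariant measures form a compact convex set. The function $\mathcal E$ is continuous and affine in $\mu$, and convex in $F$. The minimax theorem [5] therefore gives
$$
\inf_F\max_\mu\mathcal E(\mu,F)=\max_\mu\inf_F\mathcal E(\mu,F)=0.
$$
Fix $F$ with $\max_\mu\mathcal E(\mu,F)<\delta/2$, and choose $r$ so that it involves only the last $r$ values.

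There is $T$ such that the average of the squared error over $T$ steps is less than $\delta/2$ on every orbit in $\Sigma$. Otherwise, a weak limit of empirical measures of longer and longer segments would be an invariant measure with $\mathcal E\ge\delta/2$.

Finally, since $\Phi(\mathcal A)=\mathcal A$, there is $z\in\Sigma$ with $|U_0-z_0|\le\kappa$. For small $\kappa$, induction gives $|U_k-z_k|\le2^{(L+1)k}\kappa$ for $k<r+T$. The conclusion follows, for small $\kappa$, from the Lipschitz bound on $g$ and the continuity of $F$. ∎

If $\mathcal A$ is the global attractor of (2.1), every solution satisfies these hypotheses on every window after a burn-in period. So does every numerical trajectory whose error over one sampling interval is at most $\kappa$ and which eventually stays within $\kappa$ of $\mathcal A$. Neither $r$ nor $F$ depends on the initial condition or on the mesh.

## 6. Examples

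### 6.1. A Smooth Observable without a Closure

Write $\mathrm e(x)=e^{2\pi ix}$. Let $\Phi(w)=w^4/|w|^4$ on $\mathcal U=\mathbb C\setminus\{0\}$, and let $\mathcal A$ be the unit circle. Let $\mu$ be the law of $\mathrm e(x)$, where the base-4 digits of $x$ are independent and uniform in $\{0,2\}$. This measure is invariant and ergodic. It is supported on the two arcs $x\in[0,1/6]$ and $x\in[1/2,2/3]$.

Choose $g\in C^\infty$ equal to $0$ near the first arc and $1$ near the second. Then the $y_k$ are independent fair bits. Every closure, of any order, errs by at least $1/2$ with probability at least $1/2$.

Thus Theorems 4.6 and 5.2 fail for smooth observables. Even analyticity near the support of $\mu$ is insufficient.

### 6.2. An Analytic System without an Exact Closure

Weighted shifts are a known source of counterexamples to finite-dimensional reduction [4]. Here we use one to store the past of a torus map.

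**Proposition 6.1.** *There is a system on a Hilbert space that satisfies Assumption 1, with a polynomial observable, such that for every $r\ge2$ and every map $F$,*
$$
\sup_{z\in\Sigma}|y_1-F(y_0,\dots,y_{1-r})|\ge\tfrac12\exp(-r^{2/3}).
$$

*Proof.* Regard $X=\mathbb C^5\times\ell^2$ as a real space, and let $\mathcal U=(\mathbb C\setminus\{0\})^5\times\ell^2$. For $(w,\xi)\in\mathcal U$, put
$$
\omega_j=w_j/|w_j|,\qquad \omega_*=\omega_0^5\omega_1^{-10}\omega_2^{10}\omega_3^{-5}\omega_4.
$$
Define
$$
\Phi(w,\xi)=\big((\omega_*,\omega_0,\dots,\omega_3),\ (\omega_*,\ \xi_0/1,\ \xi_1/2,\ \xi_2/3,\dots)\big).
$$
This map is analytic and has compact derivative.

The fifth difference of a real polynomial $x(t)$ of degree at most four vanishes. Each such polynomial therefore gives a complete orbit, whose state at time $k$ is
$$
w_j=\mathrm e(x(k-j)),\qquad\xi_j=\mathrm e(x(k-j))/j!.
$$
These states form an invariant five-dimensional torus $\mathcal A$, which attracts every orbit.

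Put $\theta_k=2x'''(k)=\theta_0+k\alpha$. All real pairs $(\theta_0,\alpha)$ occur. Checking the monomials of degree at most four shows that
$$
j^3\theta_k=5x(k)-18x(k-j)+24x(k-2j)-14x(k-3j)+3x(k-4j).
$$
On $\mathcal A$, therefore, $\mathrm e(j^3\theta_k)$ is a monomial of degree $64$ in the coordinates of $\xi$ and their conjugates. Its coefficient is at most $((4j)!)^{64}$.

Every positive integer is a sum of at most nine positive cubes [19]. Hence, for $l\neq0$, the function $\mathrm e(l\theta_k)$ is such a monomial of degree at most $576$, with coefficient at most $\exp\big(c|l|^{1/3}\log(1+|l|)\big)$.

Define
$$
b(\theta)=\begin{cases}\exp\big(-(\sin2\pi\theta)^{-2/3}\big),&\sin2\pi\theta>0,\\0,&\text{otherwise.}\end{cases}
$$
This function belongs to the Gevrey class of order $5/2$ [8]. Its Fourier coefficients are therefore $O(\exp(-c'|l|^{2/5}))$ for some $c'>0$. Substitute the monomials into its Fourier series. Since $2/5>1/3$, the series converges to a continuous polynomial on $X$. Its real part $g$ satisfies
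$$
y_k=b(\theta_0+k\alpha).
$$

Take $\theta_0=0$. For $\alpha=0$ the signal vanishes identically. For $\alpha=1/(2r)$ we have $y_{1-r}=\dots=y_0=0$, whereas $y_1=b(1/(2r))\ge\exp(-r^{2/3})$. Any $F$ errs by at least half of this amount on one of the two orbits. ∎

This system has no exact closure of finite order. A closure with error $\varepsilon$ on all of its orbits needs at least a constant times $(\log(1/\varepsilon))^{3/2}$ delays. Under Assumption 1 alone, the rate in Theorem 4.6 therefore has no worst-case version.

## 7. Summary

For an analytic system with compact derivative on a compact invariant set, every analytic observable admits accurate delay closures in the statistically stationary regime. Under each ergodic measure, the error decays in probability faster than any exponential in the number of delays. For a fixed tolerance on the time-averaged error, one polynomial closure serves all orbits near the invariant set and all sufficiently accurate discretizations. The results apply to prescribed point sensors for dissipative parabolic equations with analytic nonlinearities, at any sampling interval.

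The theorems do not describe transients, and they give no effective bound on how small $\varepsilon$ must be. We do not know whether $o(\log(1/\varepsilon))$ is optimal under Assumption 1. Nor do we know whether the failure of exact closure in Section 6.2 occurs for a point observable of a parabolic equation.
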